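# The Cost of Fast Control of Thin-Film Flow on a Flexible Topography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least energy $\iint f^2$ with which a force $f$ on a flexible wall can change the thickness of a one-dimensional thin film in a short time $T$. We use the model of Alrashidy, Kalogirou, Kalise and van der Zee, with an initially flat wall under positive tension and a regularised disjoining pressure, which is taken to vanish at resonant domain lengths. If the thickness must stay in a fixed positive band, the cost of passing between two distinct smooth profiles of equal mass inside the band is of exact order $T^{-5/3}$. Linear theory gives $T^{-3}$. For a flat initial film and a target of fixed shape and amplitude $\delta$, we determine the order of the cost uniformly in $\delta$ and $T$. No constraint on the thickness is needed when $\delta\le c_0T^{3/4}$. For $T^{7/4}\ll\delta\ll T^{3/4}$, the unconstrained cost is asymptotic to $\kappa T^{-5/4}$ times the 1-Wasserstein distance between the profiles, where $\kappa$ is a universal constant in normalised units. For fixed profiles without the band, we prove only that the cost lies between orders $T^{-3/5}$ and $T^{-5/3}$.

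**Key words.** thin-film flows, cost of fast controls, flexible substrate, peristaltic pumping

## 1. Introduction

Thin viscous films relax slowly, and coating processes would benefit from reaching a prescribed thickness sooner. Alrashidy, Kalogirou, Kalise and van der Zee [1] proposed to do this by forcing a flexible substrate. They coupled a lubrication equation to a wall equation, proved an energy law, and minimised a terminal mismatch plus a multiple of $\iint f^2$. Their computations shorten transitions from $T=900$ to $T=5$ and from $T=550$ to $T=30$. We ask how far such acceleration can go when the target is the film thickness.

Optimal control of films by other actuators has been studied by Tomlin et al. [11] and by Klein and Prohl [6], who use a state constraint to avoid degeneracy. Anand and Kothare [2] bound the viscous dissipation needed to move a drop by a Cauchy–Schwarz argument. We use that step too, but for a bounded film it gives only order $T^{-1}$. The blow-up of control costs as $T\to0$ is classical for linear systems. Seidman's theorem [9] gives the energy $T^{-3}$ for each controllable Fourier mode of the model linearised about a flat film.

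The nonlinear film does better, because a wave travelling along the wall drives a mean flux. This effect goes back to Taylor [10], and Pandey et al. [8] measured and modelled it for free-surface films. Our construction also borrows the commutator loops of the Chow–Rashevskii theorem [7]. The recovery of linearly uncontrollable directions through higher-order terms appears in [3, 5]. We know of no earlier sharp small-time cost for the present model.

**Novelty and contributions.** Under the assumptions of Section 2.1, we prove the following.

1. For fixed smooth profiles and thickness confined to a band, the optimal cost has order $T^{-5/3}$. Every control of this order uses wall waves of length comparable to $T^{1/3}$. Without the band, the cost is still at least of order $T^{-3/5}$.
2. From a flat film, the cost in the band has three regimes: $\delta^2T^{-3}$, $\delta T^{-5/4}$ and $\delta^{8/3}T^{-5/3}$. The first is absent if the target contains a resonant mode. The band is irrelevant for $\delta\le c_0T^{3/4}$.
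3. For $T^{7/4}\ll\delta\ll T^{3/4}$, we find the exact leading term of the unconstrained cost. It does not depend on gravity, wall tension, pressure coupling or disjoining pressure.

Section 2 gives the model and its a priori estimates. Section 3 states the theorems and derives the lower bounds. Section 4 constructs the controls and gives two examples. Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Model of thin-film flow over a flexible topography

### 2.1. State equation

On $\Omega=(0,L)$, the thickness $h$ and wall height $s$ satisfy [1, (2.2)]
$$
\begin{gathered}
h_t=\big(\tfrac13h^3\mu_x\big)_x,\qquad \mu=\phi'(h)-\tfrac1{C_a}(\partial_x^2+B_o)(h+s),\\
s_t-c^2s_{xx}-\tfrac{\gamma}{C_a}(h_{xx}+B_oh)=f,
\end{gathered}
$$
with $h_x=\mu_x=s_x=0$ at the ends. Fix a *band* $[h_-,h_+]$ with $0<h_-<1<h_+$. We assume throughout:

- $C_a>0$, $B_o\in\mathbb R$ and $0\le\gamma<c^2C_a$. By the parameter definitions in [1, Appendix A], the last inequality says that the wall tension is positive. The computations in [1] use $\gamma=0$.
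- $\phi'$ is globally Lipschitz, as in [1], and smooth near the band.
- If $B_o=(j\pi/L)^2$ for an integer $j\ge1$, which we call the *resonant* case, then $\phi'\equiv0$.

A *profile* is a function of mean one, with values in $(h_-,h_+)$, whose even $2L$-periodic extension is smooth. Initially $h=h_0$ is a profile and $s=0$.

Divide time by $3C_a$, multiply $f$ by $3C_a$, and set
$$B=B_o,\qquad \nu=3C_ac^2,\qquad g=3\gamma<\nu,\qquad P=C_a(\phi'-\phi'(1)).$$
Subtract the uniform drift $gBt$ from $s$. With $u=h-1$ and $H=u+s$, the system becomes
$$u_t+q_x=0,\qquad q=h^3p_x,\qquad p=H_{xx}+BH-P(h),\tag{2.1}$$
$$s_t-\nu s_{xx}-g(u_{xx}+Bu)=f.\tag{2.2}$$
We use these units from now on.

The norms of $L^2(\Omega)$ and $L^2(\Omega\times(0,T))$ are $\|\cdot\|$ and $\|\cdot\|_Q$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. The horizon $T$ is always sufficiently small. Positive constants $c_0,C$ may change from line to line. They may depend on the model, the band and the fixed profiles, but not on $T$, $\delta$ or $f$.

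### 2.2. Weak form and a priori estimates

A *solution* is a weak solution in the sense of [1], with $h\ge0$ and $f\in L^2$. Thus $u,s,p\in L^2(0,T;H^1)$ and $u_t,s_t\in L^2(0,T;(H^1)^*)$. We need no general existence or uniqueness theorem: the lower bounds hold for every solution, and the upper bounds exhibit one.

Solutions have additional regularity. The equation for $p$ gives $H\in L^2(0,T;H^3)$, with $H_x=0$ at the ends. Hence $H\in C([0,T];H^1)$. Since
$$s_t-(\nu-g)s_{xx}=f+g(H_{xx}+Bu),$$
we also have $s_t,s_{xx}\in L^2$ and $s\in C([0,T];H^1)$. In particular, $h$ is continuous.

Put
$$E=\|f\|_Q^2+\|h_0-1\|_{H^1}^2,\qquad D=\int_0^T\!\!\int_\Omega h^3p_x^2,\qquad U=\sup_t\|u\|.$$

**Lemma 2.1.** *Every solution satisfies*
$$\|s_t\|_Q^2+\sup_t\big(\|s_x\|^2+\|u_x\|^2\big)+D\le CE,\qquad \sup_t\|s\|^2\le CTE,\tag{2.3}$$
$$\tfrac12\|H_x(t)\|^2+\int_0^t\!\!\int_\Omega h^3p_x^2=\tfrac12\|h_0'\|^2-\int_0^t(s_t,H_{xx})+O(U^2+TE).\tag{2.4}$$
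*If $h$ stays in the band, then also*
$$\|q\|_Q^2\le CD,\qquad \|H_{xxx}\|_Q^2\le C(D+TE).\tag{2.5}$$

**Lemma 2.2.** *Let $h_0=1$. Every solution in the band satisfies*
$$U^2+\|H_{xx}\|_Q^2\le CTE,\qquad \|q\|_Q^2+\sup_{x,t}|u|^2\le CT^{1/2}E.\tag{2.6}$$
*Every solution with $E\le c_0T^{-1/2}$ stays in the band.*

Both lemmas are proved in Appendix A.

## 3. Optimal control problem

For profiles $h_0,h_1$, let $K$ be the infimum of $\|f\|_Q^2$ over solutions with $h(T)=h_1$. The final wall shape is free. Let $K_b\ge K$ be the same infimum over solutions that stay in the band.

### 3.1. Optimal cost

**Theorem 3.1.** *For fixed profiles $h_0\ne h_1$,*
$$c_0T^{-5/3}\le K_b\le CT^{-5/3},\qquad K\ge c_0T^{-3/5}.$$
*The upper bound can be achieved with a wall that is flat again at time $T$.*

*Moreover, for each $\Lambda$ there is $\varepsilon>0$ with the following property for small $T$. If a solution in the band reaches $h_1$ with $\|f\|_Q^2\le\Lambda T^{-5/3}$, then the cosine modes with wavenumbers in $[\varepsilon T^{-1/3},\varepsilon^{-1}T^{-1/3}]$ contribute at least $c_0\varepsilon^2T^{-5/3}$ to $\|s_t\|_Q^2$.*

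For the next two theorems, fix $v\not\equiv0$ such that $1+v$ is a profile, and set
$$h_0=1,\qquad h_1=1+\delta v,\qquad 0<\delta\le1,\qquad V(x)=\int_0^xv.$$

**Theorem 3.2.** *Up to constant factors, uniformly in $\delta$ and small $T$,*
$$
K_b\asymp\begin{cases}
\delta^2\,T^{-3},&\delta\le T^{7/4},\\
\delta\,T^{-5/4},&T^{7/4}\le\delta\le T^{1/4},\\
\delta^{8/3}\,T^{-5/3},&T^{1/4}\le\delta\le1,
\end{cases}
$$
*with one exception. In the resonant case with $(v,\cos\sqrt Bx)\ne0$, the middle formula holds for all $\delta\le T^{1/4}$. In every case, $K=K_b$ when $\delta\le c_0T^{3/4}$.*

Define
$$\kappa=\inf\frac{\int_0^1|z''+k^4z'|^2\,d\tau}{3k^7\left|\operatorname{Im}\int_0^1\bar zz'\,d\tau\right|},\tag{3.1}$$
where the infimum is over $k>0$ and $z\in H^2(0,1;\mathbb C)$ with $z(0)=z'(0)=z(1)=0$ and nonzero denominator.

Since $z'$ has mean zero, the numerator is at least $(\pi^2+k^8)\int|z'|^2$. Fourier series give $|\operatorname{Im}\int\bar zz'|\le(2\pi)^{-1}\int|z'|^2$. Minimising in $k$ shows that $4<\kappa<\infty$.

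**Theorem 3.3.** *Let $T\to0$ with $\delta T^{-7/4}\to\infty$ and $\delta T^{-3/4}\to0$. Then the unconstrained cost satisfies*
$$K=(\kappa+o(1))\,T^{-5/4}\,\mathsf W_1(h_0,h_1),$$
*where $\mathsf W_1(h_0,h_1)=\delta\int_\Omega|V|$ is the 1-Wasserstein distance between $h_0\,dx$ and $h_1\,dx$.*

In the units of [1], the constant is $(3C_a)^{1/4}\kappa$. Theorem 3.3 is proved in Appendices C and D.

### 3.2. Lower bounds

The net volume passing the point $x$ is
$$M(x)=\int_0^Tq\,dt=\int_0^x\big(h_0-h(T)\big).$$

**Arbitrary solutions.** Since $h$ has mean one, integrating $(h^{3/2})_x$ gives $\|h\|_\infty^{3/2}\le1+C\|h_x\|$. By (2.3), $\int h^3\le L\|h\|_\infty^2\le C(1+E)^{2/3}$. Therefore
$$\|M\|_{L^1}^2\le D\iint h^3\le CTE(1+E)^{2/3}.\tag{3.2}$$
This proves $K\ge c_0T^{-3/5}$.

**Solutions in the band.** We split the work term in (2.4) by wavenumber. Let $s_j(t)$ be the coefficients of $s$ in the orthonormal cosine basis, and let $k_j=j\pi/L$. For $k>0$, let $\Pi$ project onto the modes with $k_j\le k$, and put
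$$Y_k=\sum_{k_j>k}k_j^{-2}\int_0^T|s_j'|^2\,dt\le CEk^{-2}.$$
By (2.5), the high modes contribute at most $CY_k^{1/2}(D+TE)^{1/2}$ to the work. Since $U\le C$, the low modes contribute
$$-\int_0^T(s_t,\Pi s_{xx}+\Pi u_{xx})=\tfrac12\|(\Pi s)_x(T)\|^2+O\big(k^2(TE)^{1/2}\big).$$
The first term on the right nearly cancels the surface energy on the left of (2.4). Indeed, $\|H_x\|\ge\|(\Pi s)_x+(\Pi u)_x\|$, so at time $T$
$$\tfrac12\|(\Pi s)_x\|^2-\tfrac12\|H_x\|^2\le-\big((\Pi s)_x,(\Pi u)_x\big)\le k^2\|s\|\|u\|\le Ck^2(TE)^{1/2}.$$
Young's inequality and $\|M\|^2\le T\|q\|_Q^2$ now give
$$c_0T^{-1}\|M\|^2\le D\le C\big(Y_k+k^2(TE)^{1/2}+TE+1\big).\tag{3.3}$$
Choosing $k=(E/T)^{1/8}$, we obtain
$$\|M\|^2\le C\big(T^{5/4}E^{3/4}+T^2E+T\big).\tag{3.4}$$

For fixed $M\ne0$, this forces $E\ge c_0T^{-5/3}$, as required in Theorem 3.1.

Suppose also that $\|f\|_Q^2\le\Lambda T^{-5/3}$. For small $\varepsilon$, (3.3) gives $Y_k\ge c_0/T$ at $k=\varepsilon T^{-1/3}$. At $k'=\varepsilon^{-1}T^{-1/3}$ we have $Y_{k'}\le C(\Lambda+1)\varepsilon^2/T$. The modes between $k$ and $k'$ contribute at least $k^2(Y_k-Y_{k'})$ to $\|s_t\|_Q^2$. This proves the last assertion of Theorem 3.1.

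In Theorem 3.2 we have $M=-\delta V$. If $\delta\ge T^{1/4}$, the last term of (3.4) can be absorbed. Hence
$$E\ge c_0\min\{\delta^{8/3}T^{-5/3},\delta^2T^{-2}\}=c_0\delta^{8/3}T^{-5/3}.$$

**Small targets.** Let $h_0=1$, and let $\psi$ be smooth with $\psi=\psi''=0$ at the ends. Writing $q=p_x+(1-h^{-3})q$ and integrating by parts gives
$$(M,\psi)=\iint\big[\psi'P(h)-(\psi'''+B\psi')H\big]+\iint\psi\,(1-h^{-3})\,q.\tag{3.5}$$
For solutions in the band, (2.3) and (2.6) bound the two terms as follows:
$$|(M,\psi)|\le C_\psi\big(T^{3/2}E^{1/2}+T^{5/4}E\big).\tag{3.6}$$
Taking $\psi=V$ yields $E\ge c_0\min\{\delta^2T^{-3},\delta T^{-5/4}\}$.

In the resonant case, $\psi=\sin\sqrt Bx$ annihilates the first integral in (3.5). Thus
$$|(u(T),\cos\sqrt Bx)|\le CT^{5/4}E.\tag{3.7}$$
This completes the lower bounds in Theorem 3.2.

## 4. Construction of controls and examples

### 4.1. Recovering the force

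Let $\mathcal G$ multiply the $j$th cosine coefficient by $(B-k_j^2)^{-1}$, deleting the mean and any resonant mode. It is bounded from $L^2$ to $H^2$.

A *motion* is a pair $(h,W)$ such that $h$ has mean one and stays in the band, $u_t,u_{xx},W_t,W_{xxx}\in L^2$, and
$$u_t+q_x=0,\qquad q=h^3(W_{xx}+BW)_x,\qquad u_x=W_x=q=0\ \text{ at the ends}.$$
Given a motion, set $H=W+\mathcal GP(h)$ and $s=H-u$, and define $f$ by (2.2). Then $p_x=(W_{xx}+BW)_x$, so (2.1) holds exactly. Moreover,
$$\|f\|_Q^2\le C\,\mathcal C,\qquad \mathcal C:=\|u_t\|_Q^2+\|W_t\|_Q^2+\|u_{xx}\|_Q^2+\|W_{xx}\|_Q^2.$$

Motions with matching end states can be concatenated. We say that a motion is *at rest* when $W=0$. The flat film on the flat wall is at rest.

Fix a smooth $\rho:[0,1]\to[0,1]$ that equals $1$ near $0$ and $0$ near $1$.

### 4.2. A local pumping stroke

On a small cell, write $x=x_0+\ell y$ and $t=t_0+\ell^4\tau$, with $y\in[0,R]$ and $\tau\in[0,1]$. Let $b(y)$ be the thickness at the end of the stroke, and put $\lambda=B\ell^2$. Given $m(y,\tau)$, set
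$$h=b+m_y,\qquad q=-\ell^{-3}m_\tau,\qquad W_{yyy}+\lambda W_y=-\frac{m_\tau}{(b+m_y)^3},\tag{4.1}$$
with $W=W_y=W_{yy}=0$ at $y=0$. The equations of a motion then hold in the cell.

Let $e_j$ solve $e'''+\lambda e'=0$ with the same Cauchy data at $0$ as $y^j$, for $j=0,1,2$. Integration by parts shows that $W=W_y=W_{yy}=0$ at $y=R$ exactly when
$$\int_0^R\frac{m_\tau\,e_j}{(b+m_y)^3}\,dy=0,\qquad j=0,1,2.\tag{4.2}$$
In that case $W$ extends by zero outside the cell. Write $|m|_*$ for the norm of $C^2([0,1];C^3[0,R])$.

**Lemma 4.1.** *Let $R=2$. There are $\varepsilon_0,C>0$, depending only on $h_\pm$, with the following property. Suppose that $b$ is continuous, that $|\lambda|+\sup|b-b_0|\le\varepsilon_0$ for a constant $b_0\in[h_-,h_+]$, and that $\|\eta\|_{C^3[0,2]}\le\varepsilon_0$. Then (4.2) has a solution with*
$$m=-\eta\ \text{ near }\tau=0,\qquad m=0\ \text{ near }\tau=1,\qquad m=-\rho(\tau)\eta\ \text{ near }y=0,2,$$
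*and $|m|_*^2\le C\|\eta\|_{C^3}$.*

The proof is in Appendix B. The stroke starts and ends at rest and adds exactly $\eta_y$ to the thickness. By (4.1), its contribution to $\mathcal C$ is at most $C\ell^{-3}\|\eta\|_{C^3}$, apart from the second derivative of the background $b$.

**Proposition 4.2.** *Fix a compact interval $I\subset(h_-,h_+)$. There are $\varepsilon_1,C>0$ with the following property. Let $h_a,h_b$ be profiles with values in $I$, and let $N=\int_0^x(h_b-h_a)$. Suppose that $L/\ell$ is an integer and $\ell(1+\|h_a'\|_\infty+\|h_b'\|_\infty)\le\varepsilon_1$. Put*
$$d_i=\max_{0\le j\le3}\ \sup_{|x-i\ell|\le\ell}\ell^j|N^{(j)}(x)|,\qquad 1\le i<L/\ell.$$
*If an integer $n\ge1$ satisfies $\max_id_i\le\varepsilon_1n\ell$, and $T'\ge2n\ell^4$, then a motion of duration $T'$ joins $(h_a,0)$ to $(h_b,0)$ with*
$$\mathcal C\le C\ell^{-4}\sum_id_i+CT'\big(\|h_a''\|_\infty^2+\|h_b''\|_\infty^2\big).\tag{4.3}$$

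*Proof.* Take a partition of unity $\chi_i$ subordinate to the cells $|x-i\ell|\le\ell$, with $|\chi_i^{(j)}|\le C\ell^{-j}$. Each $\chi_i$ vanishes near the ends of its cell, except that the first and last equal one near $0$ and $L$ respectively. Set $\eta_i=\chi_iN/(n\ell)$. In the cell variable, $\|\eta_i\|_{C^3}\le Cd_i/(n\ell)$.

Apply Lemma 4.1 simultaneously on the odd cells, and then on the even cells. This round takes time $2\ell^4$ and adds $(h_b-h_a)/n$ to the thickness. Perform $n$ rounds and then remain at rest.

Between strokes, the thickness is a convex combination of $h_a$ and $h_b$, possibly plus the increments $(\eta_i)_y$ on odd cells. Its oscillation on each cell is $O(\varepsilon_1)$, so the lemma applies. During strokes it changes by $O(\varepsilon_1^{1/2})$, so it stays in the band. The boundary conditions hold because $N=N''=0$ at $0$ and $L$.

The $n$ strokes on cell $i$ cost at most $C\ell^{-4}d_i$. The second derivatives of the increments contribute less. Those of the convex combinations give the last term of (4.3). ∎

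### 4.3. Upper bounds

**Proof of Theorem 3.2.** Apply Proposition 4.2 with $h_a=1$ and $h_b=1+\delta v$, so that $d_i\le C\delta$. Choose $\ell$, dividing $L$, within a factor two of
$$c_0\min\{T^{1/4},(T/\delta)^{1/3}\},$$
and take $n=\lceil C\delta/(\varepsilon_1\ell)\rceil$. For small $c_0$ we have $2n\ell^4\le T$. Hence, for every $\delta\le1$,
$$K_b\le C\delta\ell^{-5}\le C\big(\delta T^{-5/4}+\delta^{8/3}T^{-5/3}\big).\tag{4.4}$$

It remains to treat $\delta\le T^{7/4}$ outside the exceptional case. For $\tau=2t/T\in[0,1]$, set
$$m=\delta(1-\rho(\tau))V,\qquad h=1+m_x,\qquad q=-m_t,\qquad W=\mathcal G\int_0^xh^{-3}q.$$
Away from resonance, this is a motion that reaches $h_1$ at rest with $\mathcal C\le C\delta^2T^{-3}$. We then remain at rest.

At resonance, we have $(V,\sin\sqrt Bx)=0$. Add $\zeta(\tau)\sin\sqrt Bx$ to $m$, where $\zeta(0)=0$ and $\zeta$ solves the scalar ODE
$$\big(h^{-3}m_\tau,\sin\sqrt Bx\big)=0.$$
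This removes the resonant mode from $\int_0^xh^{-3}q$, so we again have a motion. The ODE gives $|\zeta'|\le C\delta(\delta+|\zeta|)$, and differentiating it shows that $\zeta=O(\delta^2)$ in $C^2$. The cost estimate is unchanged. Proposition 4.2 removes the terminal error during $[T/2,T]$ at cost $O(\delta^2T^{-5/4})$.

Finally, if $\delta\le c_0T^{3/4}$ with $c_0$ small, (4.4) puts all nearly optimal unconstrained controls below the threshold in Lemma 2.2. Thus $K=K_b$. ∎

**Proof of Theorem 3.1.** A flat wall under $h_i$, for $i=0,1$, corresponds to $W^i=h_i-1-\mathcal GP(h_i)$. By characteristics, the first-order problem
$$h_\theta+\big(h^3(W^i_{xx}+BW^i)_x\big)_x=0,\qquad h|_{\theta=0}=h_i,$$
has a smooth, even, periodic solution $h^i(x,\theta)$ for small $|\theta|$.

On $[0,T/3]$, take $W=\rho(3t/T)W^0$ and $h=h^0\big(x,\int_0^t\rho(3t'/T)\,dt'\big)$. On $[2T/3,T]$, take $W=\rho(3(T-t)/T)W^1$ and $h=h^1\big(x,-\int_t^T\rho(3(T-t')/T)\,dt'\big)$. Both are motions with $\mathcal C=O(T^{-1})$.

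At $T/3$ and $2T/3$ they are at rest, with profiles within $O(T)$ of $h_0$ and $h_1$ in $C^2$. Join these by Proposition 4.2, with $\ell\approx c_0T^{1/3}$ and $n\approx C/\ell$. The cost is $O(\ell^{-5})=O(T^{-5/3})$. ∎

### 4.4. Consequences for the penalised problem

Consider the functional of [1] with a thickness target ($\beta=0$ there):
$$\mathcal J=\tfrac12\|h(T)-\bar h\|^2+\tfrac\alpha2\|f\|_Q^2.$$

**Example 1 (the shortest useful horizon).** Fix profiles $h_0\ne\bar h$, and let $T,\alpha\to0$. If $T\gg\alpha^{3/5}$, Theorem 3.1 gives $\inf\mathcal J\to0$, with or without the band.

If $T\ll\alpha^{3/5}$, no control in the band makes any progress. Indeed, bounded $\mathcal J$ implies $E\le C/\alpha$, so $M\to0$ by (3.4). Therefore
$$\|h(T)-\bar h\|^2\ge\|h_0-\bar h\|^2+2\big(M,(h_0-\bar h)'\big)=\|h_0-\bar h\|^2-o(1).$$
Without the band, (3.2) gives the same conclusion when $T\ll\alpha^{5/3}$.

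**Example 2 (a resonant target).** Take $L=3\pi$, $B_o=1$ and $\phi'=0$, which are the physical parameters of the first two examples in [1]. Let $h_0=1$ and $\bar h=1+\delta\cos x$ with $\delta>0$. Then
$$\mathcal J(f)-\mathcal J(0)=-\delta(u(T),\cos x)+\tfrac12\|u(T)\|^2+\tfrac\alpha2E.$$
By (2.6) and (3.7), this is $O(\|f\|_Q^2)$ as $f\to0$. So $f=0$ is always stationary, and gradient descent with exact gradients does not leave it.

Suppose that $\delta\le c_0\alpha T^{-5/4}$ and $\delta^2\le c_0\alpha T^{-1/2}$. Then $f=0$ is the unique global minimiser, because any competitor has $E\le C\delta^2/\alpha$, so Lemma 2.2 and (3.7) apply.

If instead $\delta\ge C\alpha T^{-5/4}$, then $f=0$ is not even a local minimiser. By (4.4), steering to $1+\delta'\cos x$ with small $\delta'>0$ lowers $\mathcal J$.

## 5. Discussion

For a film confined to a band, the exponent $5/3$ is the exact limit of acceleration by a flexible wall. Controls of optimal order need wavelengths comparable to $T^{1/3}$, and those constructed here have period comparable to $T^{4/3}$. A fixed set of spatial modes therefore cannot attain the optimal order as $T\to0$. These statements concern the lubrication model. In a physical film, the wavelengths must remain long compared with the thickness.

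For fixed profiles without the band, we have not closed the gap between $T^{-3/5}$ and $T^{-5/3}$. Gathering the liquid into tall, mobile drops may be cheaper than pumping a bounded film. We also do not treat ruptured targets, resonance with nonzero disjoining pressure, or surface targets ($\beta=1$ in [1]) with a free final wall.

## Appendix A. A priori estimates

*Proof of Lemma 2.1.* We use the Bernis–Friedman entropy [4], $S=\int_\Omega u^2/(2h)$. Test (2.1) with $\int_1^h(\sigma^3+\epsilon)^{-1}d\sigma$ and let $\epsilon\downarrow0$. Since $u_x=0$ almost everywhere on $\{h=0\}$, monotone and dominated convergence give
$$S(t)-S(0)=\int_0^t(p_x,u_x).$$
Consequently
$$S'+\tfrac12\|u_{xx}\|^2\le\tfrac12\|s_{xx}\|^2+C\big(\|u_x\|^2+\|s_x\|^2\big).$$
Since $\|u\|_{L^1}^2\le2LS$, interpolation gives $\|u\|_{H^1}^2\le\epsilon\|u_{xx}\|^2+C_\epsilon S$. Interpolating $\|s_x\|$ as well, we get
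$$S'+(\tfrac12-\epsilon)\|u_{xx}\|^2\le(\tfrac12+\epsilon)\|s_{xx}\|^2+C_\epsilon\big(S+\|s\|^2\big).\tag{A.1}$$

Let $A=\|s_t-\nu s_{xx}\|_Q$. Expanding the square on $(0,t)$ gives
$$\int_0^t\big(\|s_t\|^2+\nu^2\|s_{xx}\|^2\big)+\nu\|s_x(t)\|^2\le A^2,\qquad \|s(t)\|^2\le TA^2.$$
Gronwall's inequality in (A.1) yields $\sup S\le C(A^2+E)$. Now integrate (A.1), choosing first $\epsilon$ and then $T$ small. Since $g<\nu$, we obtain
$$g\|u_{xx}+Bu\|_Q\le\theta A+CE^{1/2}$$
for some $\theta<1$. Equation (2.2) then gives $A^2\le CE$. Hence $\sup S+\|H_{xx}\|_Q^2\le CE$.

Next let $\Phi'=P$ and $\Phi(1)=0$, so that $|\Phi(h)|\le Cu^2$. Testing (2.1) with $p$, as in the energy law of [1], gives
$$\frac d{dt}\Big(\tfrac12\|H_x\|^2-\tfrac B2\|H\|^2+\int_\Omega\Phi(h)\Big)+\int_\Omega h^3p_x^2=-(s_t,H_{xx}+BH).$$
This proves (2.4), and hence $\sup\|H_x\|^2+D\le C(E+U^2)$. The bound $U^2\le\epsilon\sup\|u_x\|^2+C_\epsilon\sup S$ completes the proof of (2.3).

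Finally, (2.5) follows from $q=h^3p_x$ and $H_{xxx}=p_x-BH_x+P(h)_x$. ∎

*Proof of Lemma 2.2.* Let $X=\sup\|H_x\|^2+D$. By (2.5),
$$\|H_{xx}\|_Q^2=-\iint H_xH_{xxx}\le CT^{1/2}(X+TE).$$
The function $m=\int_0^xu=-\int_0^tq$ satisfies $\|m\|^2\le CTX$. From $\|u\|^2=-(m,H_x)-(u,s)$ we get $U^2\le C(T^{1/2}X+TE)$. Substitution in (2.4) gives
$$X\le CE^{1/2}T^{1/4}(X+TE)^{1/2}+C(T^{1/2}X+TE).$$
Thus $X\le CT^{1/2}E$. Together with $\|u\|_\infty^2\le2\|u\|\|u_x\|$, this proves (2.6).

For the last assertion, apply (2.6) up to the first time at which $h$ touches $h_-$ or $h_+$. If $T^{1/2}E$ is small, no such time exists. ∎

## Appendix B. Construction of the stroke

Fix $R$, and choose $\omega_0,\omega_1,\omega_2\in C_c^\infty(0,R)$ with $\int\omega_iy^j\,dy=\delta_{ij}$.

A *loop* is a smooth function $\Xi(y,\tau)$ that vanishes near $y=0,R$ and at $\tau=0,1$, and satisfies $\int\Xi\,y^j\,dy=0$ for $j=0,1,2$ and all $\tau$. Its *drift* is
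$$\mathcal A\Xi(y)=3\int_0^1\Xi_\tau\Xi_y\,d\tau.$$

**Lemma B.1.** *Let $b_0\in[h_-,h_+]$ and let $\Xi$ be a loop. Suppose that*
$$|\lambda|+\sup|b-b_0|\le\vartheta,\qquad |\Xi|_*\le r,\qquad \|\eta\|_{C^3}\le r^2,$$
*with $\vartheta,r$ small. Then there is $\zeta\in C^2([0,1];\mathbb R^3)$, depending continuously on $\Xi$, such that $\zeta(1)=0$ and*
$$m=\Xi-\rho\eta-\zeta\cdot\omega$$
*satisfies (4.2). We have $\zeta'=0$ whenever $\Xi_\tau\equiv0$ and $\rho'=0$. Furthermore,*
$$|m-\Xi|_*\le C(\vartheta+r)r,\tag{B.1}$$
$$\zeta_j(0)=\int_0^R\big(b_0^{-1}\mathcal A\Xi-\eta\big)y^j\,dy+O\big((\vartheta+r)r^2\big).\tag{B.2}$$
*The constants depend only on $R$ and $h_\pm$.*

*Proof.* The conditions (4.2) are the ODE
$$\sum_i\zeta_i'\int\frac{\omega_ie_j}{(b+m_y)^3}\,dy=\int\frac{(\Xi_\tau-\rho'\eta)e_j}{(b+m_y)^3}\,dy.$$
Since $e_j=y^j+O(|\lambda|)$, its matrix is $b_0^{-3}\mathrm{Id}+O(\vartheta+r+|\zeta|)$. Its right side is $O(r)$. So the solution with $\zeta(1)=0$ exists on $[0,1]$ and depends continuously on $\Xi$. Differentiating the ODE once gives $|m|_*\le Cr$.

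By (4.2) and its $\tau$-derivative, both $\int m_\tau y^j$ and $\int m_{\tau\tau}y^j$ are $O((\vartheta+r)r)$. The moments of $\Xi$ vanish, so $\zeta'$ and $\zeta''$ obey the same bound. This proves (B.1).

Finally, insert $(b+m_y)^{-3}=b^{-3}-3b^{-4}m_y+O(r^2)$ in (4.2) and integrate in $\tau$:
$$\int\big(\eta+\zeta(0)\cdot\omega\big)b^{-3}e_j=3\iint m_\tau m_y\,b^{-4}e_j+O(r^3).$$
In particular, $\zeta(0)=O(r^2)$. Replacing $b,e_j,m$ by $b_0,y^j,\Xi$ introduces an error $O((\vartheta+r)r^2)$. This gives (B.2). ∎

*Proof of Lemma 4.1.* Let $F$ be the third derivative of a nonzero bump function with short support. Let $F_i=F(\cdot-y_i)$, for $i=0,1,2$, have disjoint supports in $(0,2)$. Choose $\theta_1,\theta_2\in C_c^\infty(0,1)$ with $3\int\theta_1\theta_2'=1$. For $a\in\mathbb R^3$, the function
$$\Xi^a=\sum_i|a_i|^{1/2}\big(\theta_1F_i+\operatorname{sgn}(a_i)\,\theta_2F_i'\big)$$
is a loop. It depends continuously on $a$, and
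$$|\Xi^a|_*\le C|a|^{1/2},\qquad \mathcal A\Xi^a=\sum_ia_iG(\cdot-y_i),\qquad G=F'^2-FF''.$$
Since $\int G=2\int F'^2>0$, the moment $\Gamma_{ji}=\int G(y-y_i)y^j\,dy$ is a polynomial of exact degree $j$ in $y_i$. By the Vandermonde determinant, $\Gamma$ is invertible.

Let $\epsilon=\|\eta\|_{C^3}$, which we may assume is positive. On the set $|\Gamma a|\le\Lambda\epsilon$, where $\Lambda\ge1$, apply Lemma B.1 with $r=C(\Lambda\epsilon)^{1/2}$. It gives
$$\zeta(0)=b_0^{-1}\Gamma a+O(\epsilon)+O\big((\vartheta+r)\Lambda\epsilon\big).$$
Choose $\Lambda$ large and then $\varepsilon_0$ small. Then $\zeta(0)\cdot\Gamma a>0$ whenever $|\Gamma a|=\Lambda\epsilon$. Brouwer's theorem provides an $a$ with $\zeta(0)=0$. The corresponding $m$ has all the stated properties. ∎

## Appendix C. Lower bound in Theorem 3.3

Put $\Theta=\delta T^{-5/4}$. By (4.4), it suffices to consider solutions with $E\le C\Theta$. Then $T^{1/2}E\to0$, so Lemma 2.2 applies and $\sup|u|\to0$. Also $T^{3/2}E^{1/2}=o(\delta)$, because $\delta\gg T^{7/4}$.

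Let $m=\int_0^xu$, so that $m_t=-q$. Since $1-h^{-3}=3u+O(u^2)$, identity (3.5) becomes
$$\delta(V,\psi)=3\iint\psi\,m_xm_t+o(\delta).\tag{C.1}$$
We claim that, for every fixed real $\chi\in C_c^\infty(\Omega)$,
$$3\Big|\iint\chi^2m_xm_t\Big|\le\kappa^{-1}T^{5/4}\|\chi f\|_Q^2+o(\delta).\tag{C.2}$$
Given the claim, take $\psi=\chi_+^2-\chi_-^2$, where $0\le\chi_\pm\le1$ have disjoint supports. Then $\delta(V,\psi)\le\kappa^{-1}T^{5/4}E+o(\delta)$. Letting $\psi$ approach $\operatorname{sgn}V$ proves the lower bound. It remains to prove (C.2).

**Localisation.** Set $n=\chi m$ and $\sigma=\chi s-\chi'm$, extended by zero to $\mathbb R$. Both vanish at $t=0$, and $n_x+\sigma=\chi H$. Since $m(T)=\delta V$,
$$\iint n_xn_t=\iint\chi^2m_xm_t+O(\delta^2).$$
Define $e=n_t+(n_x+\sigma)_{xxx}=(\chi H)_{xxx}-\chi q$. We have
$$q-H_{xxx}=(1-h^{-3})q+BH_x-P(h)_x.$$
So (2.3) and (2.6) give
$$\|e\|_Q\le C\sup|u|\,\|q\|_Q+C(TE)^{1/2}=o(T^{1/4}\Theta^{1/2}).$$
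Also $\sigma_t=\chi s_t+\chi'q$, so $\|\sigma_t\|_Q\le C\Theta^{1/2}$.

**Fourier decomposition.** Take the unitary Fourier transform in $x$, with variable $\xi$. Below, primes on transformed functions are time derivatives. Write $\hat n=z+w$, where
$$z'+\xi^4z=\mathrm i\xi^3\hat\sigma,\qquad w'+\xi^4w=\hat e,\qquad z(0)=w(0)=0.$$
Then $z'(0)=0$ and $z''+\xi^4z'=\mathrm i\xi^3\hat\sigma'$.

A solution of $y'+\xi^4y=F$ with $y(0)=0$ satisfies $\|y'\|\le\|F\|$ and $\|y\|\le\min(T,\xi^{-4})\|F\|$ in $L^2(0,T)$. Put $k=T^{1/4}|\xi|$. For each $\xi$, in the same norm, we obtain
$$
\begin{gathered}
\|w'\|\le\|\hat e\|,\qquad \|\xi w\|\le T^{3/4}\|\hat e\|,\\
\|z'\|\le T^{1/4}\min(k^3,k^{-1})\|\hat\sigma'\|,\qquad \|\xi z\|\le T\|\hat\sigma'\|.
\end{gathered}\tag{C.3}
$$
By Plancherel's theorem,
$$3\iint n_xn_t=\mathcal B(\hat n),\qquad \mathcal B(y):=3\iint\xi\operatorname{Im}(\bar yy')\,dt\,d\xi.$$
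By (C.3), $\mathcal B(\hat n)=\mathcal B(z)+o(\delta)$. For fixed $R>1$, the frequencies outside $I_R=\{R^{-1}\le k\le R\}$ contribute at most $C\delta/R$ to $\mathcal B(z)$.

**Terminal condition.** Since $z(T)=\hat n(T)-w(T)$,
$$\|z(T)\|_{L^2_\xi}\le C\delta+T^{1/2}\|e\|_Q=o(T^{3/4}\Theta^{1/2}).$$
On $I_R$, put $d=(t/T)^2z(T)$. In $L^2(I_R\times(0,T))$,
$$T^{-1}\|\xi d\|+T^{-1/4}\|d'\|+\|\xi^{-3}(d''+\xi^4d')\|\le C_RT^{-3/4}\|z(T)\|_{L^2_\xi}=o(\Theta^{1/2}).$$
Thus replacing $z$ by $\tilde z=z-d$ on $I_R$ changes $\mathcal B$ by $o(\delta)$. Now $\tilde z(0)=\tilde z'(0)=\tilde z(T)=0$. Rescaling (3.1) to $(0,T)$ gives
$$3|\xi|\,\Big|\operatorname{Im}\int_0^T\bar{\tilde z}\tilde z'\Big|\le\kappa^{-1}T^{5/4}\xi^{-6}\int_0^T|\tilde z''+\xi^4\tilde z'|^2.$$
Integrating over $I_R$, we find
$$|\mathcal B(\hat n)|\le\kappa^{-1}T^{5/4}\|\hat\sigma'\|^2_{L^2(I_R\times(0,T))}+C\delta/R+o(\delta).$$

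**The force.** By (2.2),
$$\sigma_t-\chi f=\chi(\nu s+gu)_{xx}+gB\chi u+\chi'q.$$
The first two terms are $O(TE^{1/2})$ in $L^2(0,T;H^{-2}(\mathbb R))$. Their transforms therefore have norm at most $C_RT^{1/2}E^{1/2}$ on $I_R\times(0,T)$. The last term is $O(T^{1/4}E^{1/2})$ in $L^2$. So $\hat\sigma'=\widehat{\chi f}+o(\Theta^{1/2})$ there. Letting $T\to0$ and then $R\to\infty$ proves (C.2). ∎

## Appendix D. Upper bound in Theorem 3.3

Choose $(k,z)$ whose quotient $\kappa'$ in (3.1) is close to $\kappa$. By density, we may take $z$ smooth and zero near $\tau=0$. Put $I_z=|\operatorname{Im}\int\bar zz'|$.

Fix $\theta\in(0,\frac12)$ and a large $R$, and let $\ell^4=(1-\theta)T$. Choose $\chi\in C_c^\infty(0,R)$ equal to one on $[1,R-1]$, with derivative bounds independent of $R$. Below, $C$ and $O(\cdot)$ are independent of $R$ and $\theta$, while $o(\cdot)$ refers to $T\to0$ with both fixed.

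We first construct the motion on $[\theta T,T]$ so that it ends exactly at $h_1$.

**The main stroke.** Fill $\Omega$ with adjacent cells $[x_i,x_i+R\ell]$, leaving a remainder shorter than $R\ell$. On the remainder, keep $h=h_1$ and $W=0$. On cell $i$, use the loop
$$\Xi_i=a_i\operatorname{Re}\big[z_i(\tau)(\mathrm ik)^{-3}(\chi e^{\mathrm iky})'''\big],\qquad a_i^2=\frac{2\delta|V(x_i)|}{3kI_z\ell}.$$
Here $z_i\in\{z,\bar z\}$ is chosen so that $V(x_i)\operatorname{Im}\int\bar z_iz_i'\ge0$.

Let $\eta_i=\mathcal A\Xi_i$, so that $\|\eta_i\|_{C^3}\le C\delta/\ell$. Since $\int z_iz_i'=0$, on $[1,R-1]$ we have
$$\eta_i=\tfrac32ka_i^2\operatorname{Im}\int_0^1\bar z_iz_i'=\delta V(x_i)/\ell.$$
Apply Lemma B.1 with $b=h_1$, $b_0=1$ and $r=C_R(\delta/\ell)^{1/2}$. Both $r$ and $\vartheta$ tend to zero. Uniformly in $i$, we obtain
$$|m-\Xi_i|_*=o(r),\qquad \zeta^{(i)}(0)=o(\delta/\ell).$$
Formula (4.1) now defines a motion that starts at rest and ends with $h=h_1$.

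**Its cost.** Solving for $W$ in (4.1) gives
$$W=-a_i\operatorname{Re}\big[z_i'(\mathrm ik)^{-3}\chi e^{\mathrm iky}\big]+o(r),$$
and this remains true after one $\tau$-derivative. Therefore, on $[1,R-1]$,
$$(W-u)_\tau=-a_i\operatorname{Re}\big[(z_i''+k^4z_i')(\mathrm ik)^{-3}e^{\mathrm iky}\big]+o(r).$$
On the two end intervals it is $O(a_i)+o(r)$. The integral of $(W-u)_t^2$ over the space-time cell is thus
$$\ell^{-3}\Big[a_i^2\Big(\frac R{2k^6}\int_0^1|z''+k^4z'|^2+O(1)\Big)+o(\delta/\ell)\Big]
=\delta\ell^{-5}\,R\ell\,\big[\kappa'|V(x_i)|+O(R^{-1})+o(1)\big].$$

The other terms in $f$ have squared norm $o(\delta\ell^{-5})$. For the terms without a time derivative, the squared norm is at most $C_Rr^2$. For the remaining term, write
$$(\mathcal GP(h))_t=-P'(1)\mathcal Gq_x+\mathcal G\big[(P'(h)-P'(1))u_t\big],$$
and use $\|q\|_Q^2\le C_R\delta\ell^{-3}$, $\|u_t\|_Q^2\le C_R\delta\ell^{-5}$ and $\sup|u|\to0$. Summing over the cells, the main stroke costs
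$$\delta\ell^{-5}\Big(\kappa'\int_\Omega|V|+O(R^{-1})+o(1)\Big).$$

**Preparing its initial state.** The main stroke starts from a profile $h_*$ with
$$N:=\int_0^x(h_*-1)=\delta V-\ell\sum_i\big(\eta_i+\zeta^{(i)}(0)\cdot\omega\big).$$
For $j\le3$, the quantity $\ell^j|N^{(j)}|$ is $O(\delta)$ everywhere. It is $o(\delta)$ on the central parts $y\in[1,R-1]$ of the cells.

Apply Proposition 4.2 on $[0,\theta T]$ to pass from $1$ to $h_*$. Take $n=1$ and a scale $\ell'\le(\theta T/2)^{1/4}$ that divides $L$ and is comparable to this bound. The hypotheses hold because $\delta/\ell'\to0$. Since $\ell'\le\ell$, the cells of that proposition which are not contained in a central part have total length $O(R^{-1})+o(1)$. The last term of (4.3) is $O(T\delta^2\ell^{-6})=o(\delta T^{-5/4})$. The preparation therefore costs at most
$$C\delta(\theta T)^{-5/4}\big(R^{-1}+o(1)\big).$$

Adding the two costs gives
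$$\limsup_{T\to0}\frac{T^{5/4}K}{\delta}\le(1-\theta)^{-5/4}\kappa'\int_\Omega|V|+\frac{C\theta^{-5/4}}R.$$
Let $R\to\infty$, then $\theta\to0$, and finally $\kappa'\to\kappa$. ∎
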